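# How Much Can a Constant Matrix Gain Improve the Discrete Distributed Observer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete distributed observer of Yan and Huang uses the gain $\mu S$, where $S$ is the $q\times q$ system matrix of the leader. We compare it with the best constant matrix gain common to all followers. First, for a cyclic $S$ and any digraph in which the leader reaches every follower, the optimal spectral radius of the error system is given, within a factor of 5, by an explicit expression in the graph eigenvalues and the traces of the powers of $S$. A deadbeat gain exists exactly when this expression vanishes. Second, suppose that the eigenvalues of $S$ lie on the unit circle and are regularly spaced according to a positive continuous density with minimum $\sigma_-$ and maximum $\sigma_+$. As $q,\kappa\to\infty$, the optimal decay exponent on the worst undirected graph of eigenratio at most $\kappa$ is asymptotic to $\log\cosh(2\sigma_-q/\sqrt\kappa)/(\sigma_+q)$. The impossibility half of this result needs no spacing assumption.

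## I. Introduction

A distributed observer supplies each follower of a multi-agent system with an estimate of the leader's state, using only the estimates of its neighbors. It is the main tool in the approach of [2] to cooperative output regulation. In continuous time, a large scalar gain serves every linear leader.

The discrete-time case was studied by Yan and Huang [1]. They showed that the gain $\mu I$ can fail for a marginally stable leader, replaced it by $\mu S$, and found exactly when a suitable $\mu$ exists. On an undirected graph of eigenratio $\kappa$, their condition is $\rho(S)<(\kappa+1)/(\kappa-1)$. For $\rho(S)=1$ and large $\kappa$, the resulting decay exponent is about $2/\kappa$.

Related conditions appear in the consensus literature. You and Xie [3] obtained an exact condition for single-input agents, and Riccati designs give sufficient conditions for several inputs [4]. The recent observers of [5] use one scalar gain for each Jordan block. For averaging iterations, added memory gives the optimal factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [6], [7]. These results do not determine what an unrestricted constant gain achieves without added memory.

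In this paper, we keep the order and the information pattern of the observer in [1] and let its gain be arbitrary. We obtain two results.

First, on a given digraph, the obstruction for a cyclic leader is measured by the traces of the powers of $S$ rather than by $\rho(S)$. Theorem 4.1 determines the optimal spectral radius within a factor of 5 and characterizes the existence of deadbeat gains.

Second, a constant factor says little when that radius is close to 1. Theorem 4.2 gives the exact asymptotics of the worst-case decay exponent over undirected graphs, for leaders of growing order with regularly spaced eigenvalues on the unit circle. The best gain beats $\mu S$ by the factor $q\sigma_-^2/\sigma_+$ if $q\ll\sqrt\kappa$, and by $\sqrt\kappa\,\sigma_-/\sigma_+$ if $q\gg\sqrt\kappa$. In particular, crowding of the leader's frequencies at one place limits every gain, however well they cover the rest of the circle.

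We use several known ideas: determinantal representations of plane curves [8], [9], a power-sum estimate in the manner of Buckholtz [10], Chebyshev acceleration, the analytic discs of pluripotential theory, and the discretization of potentials at barycenters [11].

Section II sets up the problem, and Section III establishes four lemmas. The main results are proved in Section IV and illustrated in Section V. Section VI concludes.

**Notation.** $\rho(\cdot)$ is the spectral radius and $\chi$ is the characteristic polynomial of $S$. A matrix is cyclic if each eigenvalue has a single Jordan block. $T_\ell$ is the Chebyshev polynomial of degree $\ell$. $\nu_0$ is the uniform probability measure on the unit circle $\mathbb T$. For $|a|<1$ and $\zeta\in\mathbb T$, $P_a(\zeta)=(1-|a|^2)/|\zeta-a|^2$.

## II. Problem Formulation and Preliminaries

Consider the leader $x_0(t+1)=Sx_0(t)$, $S\in\mathbb R^{q\times q}$, and the observer
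$$
\eta_i(t+1)=S\eta_i(t)+L\sum_{j=0}^Na_{ij}\big(\eta_j(t)-\eta_i(t)\big),\qquad i=1,\dots,N. \tag{1}
$$
Here $\eta_0=x_0$, $L\in\mathbb R^{q\times q}$, and the $a_{ij}\ge0$, with $a_{ii}=0$, are the weights of a digraph. Define $H\in\mathbb R^{N\times N}$ by $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $i\ne j$. The estimation error has the system matrix $I_N\otimes S-H\otimes L$.

All graphs are required to satisfy the following condition.

**Assumption 2.1.** Each follower can be reached from node 0 by a directed path.

Let $\Lambda$ be the set of distinct eigenvalues of $H$, and let $m=|\Lambda|$. Then $0\notin\Lambda$ [1, Remark 2.1]. By the Perron–Frobenius theorem, $\Lambda$ contains a real number.

**Definition 2.1.** The optimal radius on a given graph is
$$
r(S,H)=\inf_L\rho(I_N\otimes S-H\otimes L)=\inf_L\max_{\lambda\in\Lambda}\rho(S-\lambda L).
$$
For $\kappa>1$, let $r_\kappa(S)$ be the supremum of $r(S,H)$ over all graphs, of any size, with $H$ symmetric and $\max\Lambda/\min\Lambda\le\kappa$. Let
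$$
\bar r_\kappa(S)=\inf_L\max_{1\le\lambda\le\kappa}\rho(S-\lambda L).
$$
The corresponding decay exponents are $d=-\log r_\kappa(S)$ and $\bar d=-\log\bar r_\kappa(S)$.

Rescaling $L$ shows that $\bar d\le d$. The exponent $d$ allows a gain tailored to the graph, while $\bar d$ uses only bounds on its spectrum. Put
$$
\phi=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad x=\frac{\kappa+1-2\lambda}{\kappa-1}. \tag{2}
$$
Then $\lambda\in[1,\kappa]$ corresponds to $x\in[-1,1]$, and $\lambda=0$ corresponds to $x=\cosh\phi$. Also $\phi\sim2/\sqrt\kappa$ as $\kappa\to\infty$. If $\rho(S)=1$, the best gain of the form $\mu S$ has exponent $\log\cosh\phi$.

The asymptotic results concern a sequence of pairs $(S,\kappa)$ with $q\to\infty$ and $\kappa\to\infty$. We suppress the index of the sequence.

**Assumption 2.2.** The eigenvalues $z_1,\dots,z_q$ of $S$ lie on $\mathbb T$, and $\nu_S=q^{-1}\sum_k\delta_{z_k}$ converges weakly to a measure $\nu$.

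Under this assumption, set
$$
\sigma_-=\sup\{c:\nu\ge c\nu_0\}\in[0,1],\qquad \sigma_+=\inf\{c:\nu\le c\nu_0\}\in[1,\infty].
$$

Let $\sigma$ be a positive continuous probability density with respect to $\nu_0$. For a multiset of $q$ points of $\mathbb T$, list the arguments in nondecreasing order as $\theta_k$, $k\in\mathbb Z$, with $\theta_{k+q}=\theta_k+2\pi$. Let $h$ be a positive integer, which may vary along the sequence. A sequence of multisets is called *$h$-regular* if, uniformly in $k$,
$$
\frac q{2\pi}\int_{\theta_k}^{\theta_{k+h}}\sigma(\theta)\,d\theta=(1+o(1))h. \tag{3}
$$

**Assumption 2.3.** The measure $\nu$ has a positive continuous density $\sigma$, and the spectra are $h$-regular for some $h$ with $h-1=o(q/\sqrt\kappa)$.

**Remark 2.1.** In this case $\sigma_-=\min\sigma$ and $\sigma_+=\max\sigma$. For any even $\sigma$, the points defined by $q\int_0^{\theta_k}\sigma=2\pi k$ are the spectrum of a real leader and satisfy (3) with $h=1$. When $q\gg\sqrt\kappa$, the assumption also allows repeated eigenvalues and Jordan blocks.

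We need two classical inequalities [12, Chs. 6 and 11]. Let $g$ be entire with $|g(t)|\le e^{\beta|\operatorname{Im}t|}$. Bernstein's inequality gives $|g''(0)|\le\beta^2$. If $g$ is also real on $\mathbb R$, the Duffin–Schaeffer inequality gives $|g(t)|\le\cosh(\beta\operatorname{Im}t)$.

## III. Discrete Distributed Observer with a Matrix Gain

Call a polynomial $p(z,\lambda)$ *admissible* if its total degree is at most $q$ and $p(z,0)=\chi(z)$. It is then monic in $z$, and its roots always mean its roots in $z$. By Newton's identities, their $k$th power sum $s_k$ is a polynomial in $\lambda$ of degree at most $k$, equal to $\operatorname{tr}S^k$ at $\lambda=0$.

Every $\det(zI-S+\lambda L)$ is admissible. The following converse is a version of the classical representation theorem [8], [9]. We give a proof because we need real matrices and a prescribed $S$.

**Lemma 3.1.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $S\in\mathbb F^{q\times q}$ be cyclic, and let $p\in\mathbb F[z,\lambda]$ be admissible. If $\mathbb F=\mathbb R$, assume that $p$ takes a negative value on $\mathbb R^2$. Then $p=\det(zI-S+\lambda L)$ for some $L\in\mathbb F^{q\times q}$.

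*Proof:* Choose distinct nonzero $t_1,\dots,t_{q-1}\in\mathbb F$ such that each $p(\cdot,t_i)$ has a root in $\mathbb F$. In the real case this is possible because $p$ is monic in $z$ and negative on an open set. Then $p(\cdot,t_i)$ has factors of all degrees over $\mathbb F$. Let $f_i$ be a monic factor of degree $q-i$. Define
$$
J=\{g\in\mathbb F[z,\lambda]:f_i\text{ divides }g(\cdot,t_i)\text{ for all }i\},\qquad \omega_i=\prod_{j<i}(\lambda-t_j).
$$

For $i<q$, start from $\omega_if_i$. For $j=i+1,\dots,q-1$ in turn, add $\omega_j$ times a polynomial in $z$ of degree less than $q-j$, chosen so that $f_j$ divides the value at $t_j$. The values at $t_1,\dots,t_{j-1}$ are unaffected. We obtain $g_i\in J$ of degree $q-1$, divisible by $\omega_i$, with $g_i(\cdot,t_i)=\omega_i(t_i)f_i$. Set $g_q=\omega_q$.

Every $g\in J$ of degree at most $q$ that is divisible by $\omega_i$ can be written as $\sum_{j\ge i}l_jg_j$ with $\deg l_j\le1$. This is clear for $i=q$. For $i<q$, the polynomial $g(\cdot,t_i)$ is a multiple of $f_i$ of degree at most $q-i+1$. Hence $g-l_i(z)g_i$ is divisible by $\omega_{i+1}$ for some $l_i$ of degree at most 1, and downward induction applies.

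Apply this fact to each $(\lambda-t_i)g_i$, which is divisible by $\omega_{i+1}$, and to $p$. We get a $q\times q$ matrix $M$, with entries of degree at most 1, such that
$$
M(g_1,\dots,g_q)^T=(0,\dots,0,p)^T.
$$
Its leading $(q-1)\times(q-1)$ block is upper triangular with diagonal entries $\lambda-t_i$. Cramer's rule gives $g_q\det M=\omega_qp$, so $\det M=p$.

The coefficient matrix of $z$ in $M$ has determinant 1. Multiplying by its inverse turns $M$ into $zI-S'+\lambda L'$. Since $\omega_q(0)\ne0$, the rank of $zI-S'$ is at least $q-1$ for all $z\in\mathbb C$. Thus $S'$ is cyclic with characteristic polynomial $\chi$, and is similar to $S$ over $\mathbb F$. The same similarity applied to $L'$ gives $L$. $\square$

In the rest of this section, we write $p$ and $s_k$ as functions of the variable $x$ in (2).

**Lemma 3.2.** For every $S$ and $\kappa>1$, there is an admissible $p$ such that
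$$
|s_k(\cosh u)|\le q\big(r_\kappa(S)e^{|\operatorname{Re}u|}\big)^k,\qquad k\ge1,\ u\in\mathbb C. \tag{4}
$$
In particular, $r_\kappa(S)\ge e^{-\phi}\rho(S)$.

*Proof:* Take an undirected ring of $2^n$ followers with edge weights $(\kappa-1)/4$, and let all $a_{i0}=1$. The eigenvalues of $H$ correspond to $x=\cos(2\pi l/2^n)$. These sets are nested and their union is dense in $[-1,1]$.

Choose gains $L_n$ achieving radius at most $r_\kappa(S)+1/n$. The coefficients in $z$ of $\det(zI-S+\lambda L_n)$ are polynomials in $x$ of degree at most $q$. For large $n$ they are uniformly bounded at $q+1$ fixed points. A subsequence therefore converges to an admissible $p$, whose roots have modulus at most $r_\kappa(S)$ for all $x\in[-1,1]$.

This gives (4) for imaginary $u$. Since $e^{-ku}s_k(\cosh u)$ is a polynomial in $e^{-u}$, the maximum principle gives (4) for $\operatorname{Re}u\ge0$, and evenness gives the rest. Finally, take $u=\phi$ and use $\rho(S)=\limsup_k|\operatorname{tr}S^k|^{1/k}$. $\square$

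**Remark 3.1.** Let $r$ be the supremum of $r(S,H)$ over digraphs with $\Lambda$ in the closed disc of diameter $[1,\kappa]$. Directed rings with weights $(\kappa-1)/2$ give, by the same argument, $|s_k|\le qr^k$ on $|x|=1$. The maximum principle for $s_k(x)/x^k$ then gives $r\ge\rho(S)/\cosh\phi$. The gain $2S/(\kappa+1)$ attains this value. Over this class of digraphs, the gain of [1] is therefore optimal in the worst case for every leader.

The next lemma is the main step toward the sharp bound. It involves two independent averages of the spectrum. One will be concentrated where the spectrum is densest, and the other where it is sparsest.

**Lemma 3.3.** Fix $a,b$ in the open unit disc. There are $C,\varepsilon_0>0$, depending only on $a$ and $b$, with the following property. Suppose that the eigenvalues of $S$ lie on $\mathbb T$, let $p$ be as in Lemma 3.2, and put
$$
\alpha_S=\int P_a\,d\nu_S,\qquad \beta_S=\frac{\int P_aP_b\,d\nu_S}{\int P_aP_b\,d\nu_0}.
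$$
If $\phi\le\varepsilon_0$ and $|u|\le\varepsilon_0$, then
$$
\log\left|\frac{p(a,\cosh u)}{\chi(a)}\right|\le q\Big(\beta_S|\operatorname{Re}u|-\alpha_Sd+C|u|^2+C\phi^2\Big). \tag{5}
$$

*Proof:* We have $0<\log\cosh\phi\le d\le\phi$. We may assume $\operatorname{Re}u\ge0$. It suffices to prove (5) with $d$ replaced by an arbitrary $d'\in(0,d)$. Write $\varepsilon=|u|+\phi$. All implied constants depend only on $a$ and $b$.

Fix $R>1$ with $R\max\{|a|,|b|\}<1$, and define
$$
c=ae^{d'-u},\qquad F(\zeta)=\frac{1+\bar b\zeta}{1-\bar b\zeta},\qquad
\Phi(\zeta)=u+\operatorname{Re}u\,\frac{F(\zeta)-F(c)}{\operatorname{Re}F(c)}.
$$
For small $\varepsilon_0$, the number $R|c|$ stays below a constant less than 1. On $|\zeta|\le R$ we have $\Phi=O(\varepsilon)$ and $\operatorname{Re}\Phi\ge0$. Moreover $\Phi(c)=u$, and on $\mathbb T$,
$$
\operatorname{Re}\Phi=\operatorname{Re}u\;\frac{P_b}{\int P_cP_b\,d\nu_0}. \tag{6}
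$$

The function $G(\zeta)=p(\zeta e^{\Phi(\zeta)-d'},\cosh\Phi(\zeta))$ is analytic on $|\zeta|\le R$, and $G(c)=p(a,\cosh u)$. On the annulus $1\le|\zeta|\le R$ we have $G=\zeta^qe^g$, where
$$
g=q(\Phi-d')+W(\zeta e^{\Phi-d'},\cosh\Phi),\qquad W(z,x)=-\sum_{k\ge1}\frac{s_k(x)}{kz^k}.
$$
The series converges uniformly there, by (4) and $d'<d$. Subharmonicity of $\log|G|$, followed by a shift of contour, gives
$$
\log|G(c)|\le\operatorname{Re}\int gP_c\,d\nu_0
=\operatorname{Re}\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{(1-|c|^2)\,g(\zeta)\,d\zeta}{(\zeta-c)(1-\bar c\zeta)}. \tag{7}
$$

By (4), $W(z,\cosh v)=O(q)$ for $|z|\ge R^{2/3}$ and $|\operatorname{Re}v|\le\frac13\log R$. These values of $\cosh v$ fill a fixed neighborhood of 1. Since $\cosh\Phi-\cosh\phi=O(\varepsilon^2)$, Cauchy's estimate lets us replace $\cosh\Phi$ by $\cosh\phi$ on $|\zeta|=R$, with error $O(q\varepsilon^2)$. Now $W(z,\cosh\phi)=\sum_k\log(1-z_k/z)$. Expanding in $\Phi-d'$ gives, on $|\zeta|=R$,
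$$
g(\zeta)=\sum_{k=1}^q\left[\log\Big(1-\frac{z_k}\zeta\Big)+(\Phi(\zeta)-d')\frac{\zeta}{\zeta-z_k}\right]+O(q\varepsilon^2).
$$

In (7), the $k$th logarithm contributes $\log|1-z_k\bar c|=\log|c-z_k|$. The other term is evaluated by its residues at $c$ and $z_k$. Hence
$$
\log|G(c)|\le\sum_{k=1}^q\left[\log|c-z_k|+\operatorname{Re}\frac{(u-d')c}{c-z_k}+\big(\operatorname{Re}\Phi(z_k)-d'\big)P_c(z_k)\right]+O(q\varepsilon^2).
$$
Since $a=ce^{u-d'}$, the first two terms in the bracket add up to $\log|a-z_k|+O(\varepsilon^2)$. In the third term, use (6) and replace $c$ by $a$, at a cost of $O(\varepsilon^2)$. This proves (5). $\square$

We next construct polynomials that attain the bound.

**Lemma 3.4.** Consider a 1-regular sequence of sets with $q\to\infty$, and let $\chi$ be the monic polynomial with these roots. Suppose that $q\phi$ is bounded, and fix $0<\beta<\min\sigma$ and $\alpha>\max\sigma$. Eventually there is an admissible $p$ whose roots satisfy
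$$
\log|z|\le-\frac{\log\cosh(\beta q\phi)}{\alpha q}\qquad\text{for all }x\in[-1,1]. \tag{8}
$$
If $\chi$ is real, then $p$ is real and takes a negative value on $\mathbb R^2$.

*Proof:* Put $\ell=\lceil\beta q\rceil$, $X=\chi/\chi(0)$ and $\sigma_k=\sigma(\theta_k)$. Lemma A.1 in the Appendix provides a polynomial $A$ of degree at most $q-\ell$, with $A(0)=1$ and real if $\chi$ is real, such that
$$
B_k(\xi):=1-\frac XA\big(e^{\mathrm i\theta_k+\xi/q}\big)=e^{\sigma_k\xi}+o(1).
$$
The estimate is uniform in $k$ and for $\xi$ in compact sets, and $A$ does not vanish at these points. Since $B_k(0)=1$, the Schwarz lemma applied to $\log(B_ke^{-\sigma_k\xi})$ improves it to
$$
B_k(\xi)=e^{w_k(\xi)},\qquad w_k(\xi)=(\sigma_k+o(1))\xi, \tag{9}
$$
with $w_k$ analytic and with the same uniformity.

Let $\eta=1/\cosh(\ell\phi)$, which is bounded away from 0. Fix $\gamma$ and $\epsilon$ with
$$
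\frac{\max\sigma}\alpha<\gamma<1,\qquad 0<\epsilon\le\min\{1-\gamma,1/3\}\inf\eta .
$$
Define
$$
v(x)=\epsilon+(1-\epsilon)\eta T_\ell(x),\qquad p=\chi(0)\big(X-(1-v(x))A\big).
$$
Since $v(\cosh\phi)=1$, this $p$ is admissible. The function $v$ takes both signs on $\mathbb R$ and $p(0,x)=\chi(0)v(x)$, which proves the last assertion. For $x\in[-1,1]$, the inequality $1-\eta\le\log(1/\eta)$ gives
$$
-(1-\epsilon)\eta\le v(x)\le\eta\big(1+\epsilon(\eta^{-1}-1)\big)\le\eta^{1-\epsilon/\eta}\le\eta^\gamma.
$$

Let $y=\alpha^{-1}\log(1/\eta)$, which is positive and bounded. We claim that eventually $X-(1-v)A$ has no root on the circle $|z|=e^{-y/q}$ for any $v\in[-(1-\epsilon)\eta,\eta^\gamma]$. Taking the nearest $\theta_k$, such a root would give
$$
B_k(\xi)=v,\qquad \operatorname{Re}\xi=-y,\qquad \sigma_k|\operatorname{Im}\xi|\le\pi+o(1).
$$
If $v\le0$, this contradicts $|B_k(\xi)|=e^{-\sigma_ky+o(1)}\ge\eta e^{o(1)}$. If $v>0$, then $|\operatorname{Im}w_k(\xi)|<2\pi$ forces $w_k(\xi)=\log v$. By (9),
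$$
-\operatorname{Re}\xi=\frac{\log(1/v)}{\sigma_k+o(1)}\ge\frac{\gamma\log(1/\eta)}{\max\sigma+o(1)}>y, \tag{10}
$$
which is again a contradiction.

The number of roots inside the circle is therefore independent of $v$ in this interval. Take $v=\eta^\gamma$. For each $k$, Rouché's theorem on a large fixed disc gives a solution of $w_k(\xi)=\log v$. It satisfies (10) and $\operatorname{Im}\xi=o(1)$. These solutions give $q$ distinct roots inside the circle. Thus all roots lie inside for every $v$, and (8) follows. $\square$

## IV. Main Results

We begin with a given digraph. Define
$$
\delta_k=\min\Big\{\max_{\lambda\in\Lambda}|w(\lambda)|:\ w\in\mathbb R[\lambda],\ \deg w\le k,\ w(0)=1\Big\},
$$
$$
\tau=\max_{1\le k\le q}\left(\frac{\delta_k\,|\operatorname{tr}S^k|}q\right)^{1/k}.
$$
Note that $\delta_k=0$ exactly when $k\ge m$. The best gain of the form $\mu S$ achieves the radius $\delta_1\rho(S)$.

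**Theorem 4.1.** Under Assumption 2.1, $r(S,H)\ge\tau$ for every $S$. If $S$ is cyclic, then
$$
\tau\le r(S,H)\le5\tau,
$$
and some real $L$ makes $I_N\otimes S-H\otimes L$ nilpotent if and only if $\operatorname{tr}S^k=0$ for $1\le k\le\min\{q,m-1\}$.

*Proof:* If $L$ achieves the radius $r$, then $|\operatorname{tr}(S-\lambda L)^k|\le qr^k$ on $\Lambda$. Hence $\delta_k|\operatorname{tr}S^k|\le qr^k$. This proves the lower bound and the necessity of the trace condition.

Both $r(S,H)$ and $\tau$ are homogeneous of degree one in $S$. For the upper bound it therefore suffices to show that $\tau\le1$ implies $r(S,H)\le5$. Let $w_k$ attain $\delta_k$, and write
$$
E(\zeta,\lambda)=\exp\Big(-\sum_{k=1}^q\frac{\operatorname{tr}S^k}k\,w_k(\lambda)\zeta^k\Big)=\sum_{j\ge0}c_j(\lambda)\zeta^j.
$$
Then $\deg c_j\le j$ and $\sum_{j\le q}c_j(0)z^{q-j}=\chi(z)$. For $\lambda\in\Lambda$, comparison with $(1-\zeta)^{-q}$ gives
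$$
|c_j(\lambda)|\le\binom{q+j-1}j\le2^{q+j-2}\quad(j\ge1),\qquad |E|\ge(1-|\zeta|)^q\quad(|\zeta|<1).
$$

We modify $c_q$ so that Lemma 3.1 applies over $\mathbb R$. Put $B=4^{q-1}$, so that $|c_q|\le B$ on $\Lambda$.

- If $|c_q(0)|\le2B$, let $b=c_q(0)-\epsilon\lambda$ with $\epsilon>0$ small.
- Otherwise let $b=c_q-2B\big(1-c_q/c_q(0)\big)$, which is negative at the real points of $\Lambda$.

In both cases $b(0)=c_q(0)$, $b$ is negative somewhere on $\mathbb R$, and $|b-c_q|\le\frac{16}5B$ on $\Lambda$. By Lemma 3.1, the polynomial $p=\sum_{j<q}c_jz^{q-j}+b$ comes from a real gain. For $\lambda\in\Lambda$ and $0<|\zeta|\le1/5$,
$$
|\zeta^qp(1/\zeta,\lambda)-E|\le\frac{16B}{5^{q+1}}+\sum_{j>q}\frac{2^{q+j-2}}{5^j}
=\Big(\frac45+\frac16\Big)\Big(\frac45\Big)^q<|E|.
$$
Thus $p(\cdot,\lambda)$ has no root with $|z|\ge5$.

Finally, assume the trace condition. If $S$ is nilpotent, take $L=0$. Otherwise Newton's identities show that $m\le q$ and that $\chi-z^q$ is a nonzero polynomial of degree at most $q-m$. Hence
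$$
p=z^q+(\chi(z)-z^q)\prod_{\lambda'\in\Lambda}(1-\lambda/\lambda')
$$
is real and admissible, and equals $z^q$ for $\lambda\in\Lambda$. The product changes sign at a real point of $\Lambda$, so $p$ is negative for a suitable real $\lambda$ and small $z>0$. Lemma 3.1 gives the gain. $\square$

**Remark 4.1.** If all eigenvalues of $S$ coincide, the term $k=1$ gives $r(S,H)\ge\delta_1\rho(S)$. For such leaders, which include steps and ramps, no constant gain improves on [1, Lemma 3.1] on any graph.

We now turn to the worst undirected graph.

**Theorem 4.2.** Let $q\to\infty$ and $\kappa\to\infty$, at arbitrary relative rates.

*Case (i):* Under Assumption 2.2, for all fixed $\beta>\sigma_-$ and $0<\alpha<\sigma_+$, eventually
$$
d\le\frac{\log\cosh(\beta q\phi)}{\alpha q}. \tag{11}
$$

*Case (ii):* Under Assumptions 2.2 and 2.3,
$$
d\sim\bar d\sim D:=\frac{\log\cosh(\sigma_-q\phi)}{\sigma_+q}. \tag{12}
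$$

*Proof:* *Case (i):* A real measure on $\mathbb T$ with nonnegative Poisson integral is nonnegative. Since $\alpha\nu_0-\nu$ is not nonnegative, there is $a$ with $\int P_a\,d\nu>\alpha$. Since $P_a\cdot(\nu-\beta\nu_0)$ is not nonnegative, there is $b$ with $\int P_aP_b\,d\nu<\beta\int P_aP_b\,d\nu_0$. By weak convergence, eventually $\alpha_S\ge\alpha$ and $\beta_S\le\beta_1$ for a fixed $\beta_1\in(0,\beta)$.

Put $K=q\phi$. If (11) failed infinitely often, it would fail along a subsequence with $K\to K_0\in[0,\infty]$. We rule out each possibility.

If $K_0=\infty$, take $u=\phi$ in (5). The left side is zero, so eventually
$$
\alpha qd\le(\beta_1+2C\phi)K<\beta K-\log2\le\log\cosh(\beta K).
$$

If $K_0<\infty$, consider the even entire functions
$$
f(w)=e^{\alpha qd-Cq\phi^2}\,\frac{p(a,\cosh(w/q))}{\chi(a)}.
$$
They satisfy $f(K)=e^{\alpha qd-CK^2/q}$. By (5),
$$
|f(w)|\le e^{\beta_1|\operatorname{Re}w|+C|w|^2/q}\qquad\text{for }|w|\le\varepsilon_0q.
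$$
A subsequence converges locally uniformly to an even entire function $f_\infty$ with $|f_\infty(w)|\le e^{\beta_1|\operatorname{Re}w|}$.

For $K_0>0$, apply the Duffin–Schaeffer inequality to $\frac12\big(f_\infty(\mathrm it)+\overline{f_\infty(\mathrm i\bar t)}\big)$ at $t=-\mathrm iK_0$. Since $f_\infty$ is even and $f_\infty(K_0)$ is real, we get $f_\infty(K_0)\le\cosh(\beta_1K_0)$. Thus
$$
\limsup\alpha qd\le\log\cosh(\beta_1K_0)<\log\cosh(\beta K_0).
$$

For $K_0=0$, Bernstein's inequality gives $|f''(0)|\le\beta_1^2+o(1)$. Also $|f(0)|\le1$, and $f(K)=f(0)+\frac12f''(0)K^2+O(K^4)$ uniformly. Hence eventually
$$
\alpha qd\le\big(\tfrac12\beta_1^2+o(1)\big)K^2+CK^2/q<\log\cosh(\beta K).
$$
This proves (11).

*Case (ii):* The function $y^{-2}\log\cosh y$ decreases on $y>0$, so
$$
\log\cosh(cy)\le c^2\log\cosh y\qquad(c\ge1). \tag{13}
$$
Together with Case (i), this gives $d\le(1+o(1))D$. It remains to show that $\bar d\ge(1-o(1))D$. Fix $0<\beta<\sigma_-$ and $\alpha>\sigma_+$. By passing to subsequences, we may assume that $q\phi$ is bounded or tends to infinity.

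If $q\phi$ is bounded, then eventually $h=1$. The eigenvalues are then distinct, so $S$ is cyclic. Lemmas 3.4 and 3.1 give $\bar d\ge\log\cosh(\beta q\phi)/(\alpha q)$. Let $\beta\to\sigma_-$ and $\alpha\to\sigma_+$, using (13).

Suppose that $q\phi\to\infty$. We split the spectrum into smaller sets to which Lemma 3.4 applies. Fix $K_1>0$ and put $g=q\phi/K_1$. Then $g/h\to\infty$ and $q/g\to\infty$. Call a set of indices modulo $q$ *evenly spread* if its cyclically consecutive members differ by $(1+o(1))g$. By (3), the corresponding eigenvalues form a 1-regular set with $(1+o(1))K_1/\phi$ points.

Complex conjugation acts on the indices modulo $q$ as a reflection. It has two centers, each of which is a fixed index or lies midway between two indices. The non-fixed indices form two runs that mirror each other. We partition the indices in three steps.

1. Choose an evenly spread symmetric set $I_0$ containing the fixed indices. To do so, select indices in one run at spacing $(1+o(1))g$, and add their mirror images and the fixed indices. At each end of the run, leave a distance $(1+o(1))g$ to the center if the center is an index, and $(1+o(1))g/2$ otherwise.

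2. Label the remaining indices of that run alternately $+$ and $-$, and give their mirror images the opposite labels. Any $l\le2g$ consecutive indices contain $l/2+O(1)$ indices labeled $+$. Number the $+$ indices $1,\dots,q'$ in cyclic order.

3. Put $M=\lfloor g/2\rfloor$ and write $q'=MQ+j$ with $0\le j<M$. Both $M$ and $Q$ tend to infinity. Let $\vartheta=j(Q+1)/q'$. Color the number $l$ red if $\lfloor l\vartheta\rfloor>\lfloor(l-1)\vartheta\rfloor$, and blue otherwise. Deal the $j(Q+1)$ red numbers cyclically into $j$ classes, and the $(M-j)Q$ blue numbers into $M-j$ classes.

The $i$th red number is $\lceil i/\vartheta\rceil$ and the $i$th blue number is $\lfloor(i-1)/(1-\vartheta)\rfloor+1$. So cyclically consecutive numbers in a class differ by $q'/(Q+1)+O(1)$ or $q'/Q+O(1)$, that is, by $(1+o(1))M$. By step 2, the resulting index sets $I_1,\dots,I_M$ are evenly spread, uniformly. Together with their mirror images and $I_0$, they partition the indices.

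Apply Lemmas 3.4 and 3.1 over $\mathbb R$ to the companion matrix of the eigenvalues indexed by $I_0$. For $i\ge1$, apply them over $\mathbb C$ to the diagonal matrix of the eigenvalues indexed by $I_i$. Lemma 3.4 eventually holds for all these sets at once, since otherwise a sequence of exceptional sets would contradict it.

Regard each complex matrix and its gain as real matrices of twice the size. This adds the conjugate eigenvalues and preserves the spectral radius for real $\lambda$. The direct sum of all blocks is a real semisimple matrix $S'$ with characteristic polynomial $\chi$, and
$$
-\log\bar r_\kappa(S')\ge(1-o(1))\,\phi\,\frac{\log\cosh(\beta K_1)}{\alpha K_1}.
$$
The matrix $S$ is similar over $\mathbb R$ to matrices arbitrarily close to $S'$. By continuity of the spectral radius, $\bar r_\kappa(S)\le\bar r_\kappa(S')$. Letting $K_1\to\infty$, $\beta\to\sigma_-$ and $\alpha\to\sigma_+$ gives $\liminf\bar d/\phi\ge\sigma_-/\sigma_+$. Since $D\sim\phi\sigma_-/\sigma_+$ in this regime, the proof is complete. $\square$

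**Corollary 4.1.** Let $q,\kappa\to\infty$. Under Assumptions 2.2 and 2.3, the ratio of the optimal exponent to that of the best gain $\mu S$ satisfies
$$
\frac d{\log\cosh\phi}\sim
\begin{cases}q\,\sigma_-^2/\sigma_+,& q/\sqrt\kappa\to0,\\[2pt] \sqrt\kappa\,\sigma_-/\sigma_+,& q/\sqrt\kappa\to\infty.\end{cases}
$$
Under Assumption 2.2 alone, $d=o(\min\{q/\kappa,\kappa^{-1/2}\})$ unless $\nu$ has a density that is essentially bounded above and bounded away from zero.

*Proof:* The first assertion follows from (12) and $\phi\sim2/\sqrt\kappa$. If $\nu$ has no such density, then $\sigma_-=0$ or $\sigma_+=\infty$. Use (11) and $\log\cosh y\le\min\{y^2/2,y\}$, with $\beta$ arbitrarily small or $\alpha$ arbitrarily large. $\square$

**Remark 4.2.** These rates are also existence thresholds, because $r(cS,H)=c\,r(S,H)$ for $c>0$. In Case (ii), fix $\epsilon\in(0,1)$. Eventually, the leader $cS$ has a convergent observer (1) on every undirected graph of eigenratio at most $\kappa$ if $\log c<(1-\epsilon)D$. If $\log c>(1+\epsilon)D$, there is such a graph on which it has none.

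The proof of [1, Theorem 4.1] uses the observer only through the exponential stability of its error system. Hence, under Assumptions 2.1–2.4 of [1], the cooperative output regulation problem with time-delay is solvable whenever $r(S,H)<1$.

## V. Examples

Consider $S=c\operatorname{diag}(1,-1)$ with $c>0$. The case $c=1$ is used in [1] to rule out the gain $\mu I$. Let three followers be joined to each other and to the leader with unit weights, so that $\Lambda=\{1,4\}$. A gain $\mu S$ works only if $c<5/3$. Since $\operatorname{tr}S=0$, Theorem 4.1 gives a deadbeat gain for every $c$. One such gain is
$$
L=\frac c8\begin{bmatrix}5&3\\-3&-5\end{bmatrix},
$$
for which both $S-L$ and $S-4L$ have zero trace and zero determinant.

Next, let $\kappa\to\infty$ and $q/\sqrt\kappa\to\infty$. The gain $\mu S$ has exponent asymptotic to $2/\kappa$ for each leader below, while Theorem 4.2 gives three different answers.

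| Spectrum of the leader | $\sigma_-$ | $\sigma_+$ | Optimal exponent $d$ |
|---|---|---|---|
| Roots of $z^q-1$ | $1$ | $1$ | $\sim2/\sqrt\kappa$ |
| Points of Remark 2.1 for $\sigma=1+\frac12\cos\theta$ | $1/2$ | $3/2$ | $\sim2/(3\sqrt\kappa)$ |
| Roots of $(z^{99n}-1)(z-1)^n$, $q=100n$ | $0.99$ | $\infty$ | $o(1/\sqrt\kappa)$ |

In the last row, 99 percent of the eigenvalues are exactly equispaced. The remaining one percent rules out the order $1/\sqrt\kappa$ for every constant common gain.

## VI. Conclusion

We have compared the gain $\mu S$ with the best constant common gain. On a given digraph, traces determine the optimal radius of a cyclic leader within a factor of 5. On the worst undirected graph, for regularly spaced spectra on the unit circle, the asymptotically optimal exponent depends on the spectral density only through its minimum and maximum.

The constant 5 is not claimed to be optimal, and we give no bounds on the size of the gains or on transients. The exact order of the exponent when the density vanishes or is unbounded is not determined here.

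## Appendix

### A. An Approximation Lemma

**Lemma A.1.** Consider a 1-regular sequence with $q\to\infty$. Let $X(z)=\prod_{k=1}^q(1-ze^{-\mathrm i\theta_k})$, $0<\beta<\min\sigma$ and $\ell=\lceil\beta q\rceil$. Eventually there is a polynomial $A$ of degree at most $q-\ell$, with $A(0)=1$ and real if $X$ is real, such that
$$
1-\frac XA\big(e^{\mathrm i\theta_k+\xi/q}\big)-e^{\sigma(\theta_k)\xi}\to0
$$
uniformly in $k$ and for $\xi$ in any compact subset of $\mathbb C$. Eventually $A$ does not vanish at these points.

*Proof:* Let $\Theta$ be the piecewise linear function with $\Theta(\theta_k)=2\pi k$, and let $\Psi(\theta)=\Theta(\theta)-\Theta(0)-\ell\theta$. By (3), $\Theta'/q\to\sigma$ and $\Psi'/q\to\sigma-\beta>0$ uniformly.

For $s=0,1$, cut the real line into cells at the points where $\Psi\in\pi s+2\pi\mathbb Z$. Each cell has mass 1 for $d\Psi/2\pi$, and a period contains $q-\ell$ cells. Let $t_{s,j}$ be their barycenters for this measure, and put
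$$
A_s(z)=\prod_{j=1}^{q-\ell}(1-ze^{-\mathrm it_{s,j}}),\qquad A=\tfrac12(A_0+A_1).
$$
If $X$ is real, then $\Psi$ is odd, so $A$ is real.

By a subsequence argument, it suffices to treat a choice of $k$ along which $\sigma(\theta_k)\to\sigma_*$ and $e^{\mathrm i\Psi(\theta_k)}\to c$. We regard the polynomials as functions of $\xi$ through $z=e^{\mathrm i\theta_k+\xi/q}$.

*Step 1: the half-plane $\operatorname{Re}\xi<0$.* The periodic function $f(t)=\log(1-ze^{-\mathrm it})$ has mean zero. Integrating over a period, we may therefore define
$$
U(\xi)=\frac1{2\pi}\int f\,d\Theta=\frac1{2\pi}\int f\,d\Psi .
$$
The difference $\log X-U$ is the sum of the errors of the trapezoid rule on the cells $[\theta_j,\theta_{j+1}]$. The difference $\log A_s-U$ is the sum of the errors of the barycenter rule on the cells of $\Psi$. Both rules are exact for affine functions.

Write $t=\theta_k+y/q$, with $|y|\le\pi q+O(1)$. Locally uniformly in $\xi$,
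$$
\partial_y^2f=\frac1{4q^2\sinh^2\big((\xi-\mathrm iy)/2q\big)}=O\Big(\frac1{1+y^2}\Big), \tag{14}
$$
and this derivative tends to $(\xi-\mathrm iy)^{-2}$ on bounded sets of $y$. In the variable $y$, the cell lengths are bounded above and below. So the error on the $j$th cell from the origin is $O(1/(1+j^2))$. The cells and their measures converge to the cells of an arithmetic progression with uniform measure. By dominated convergence, each total error has a limit that depends only on $\xi$, the rule and this progression.

To identify the limit, we may use $q'$ exactly equispaced nodes $t_0+2\pi j/q'$ having the same limiting progression. For them the integral is zero and the product is $1-(ze^{-\mathrm it_0})^{q'}$. It follows that, locally uniformly on $\operatorname{Re}\xi<0$,
$$
Xe^{-U}\to1-e^{\sigma_*\xi},\qquad A_se^{-U}\to1+(-1)^sc\,e^{(\sigma_*-\beta)\xi}. \tag{15}
$$

*Step 2: the whole plane.* The function $\partial_\xi^2f=-\partial_y^2f$ also has mean zero. By (14) and dominated convergence,
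$$
U''(\xi)=\frac1{2\pi}\int_{-\pi q}^{\pi q}\partial_\xi^2f\,\Big(\frac{\Theta'}q-\sigma_*\Big)\,dy\to0
$$
locally uniformly on $\operatorname{Re}\xi<0$. Thus (15) remains true with $U$ replaced by the entire function $V(\xi)=U(-1)+U'(-1)(\xi+1)$. The real part of its slope is bounded, because
$$
\operatorname{Re}U'=\frac12\int(1-P_z)\frac{\Theta'}q\,d\nu_0 .
$$

Let $Y$ be one of $X,A_0,A_1$. It has at most $q$ roots, all on $\mathbb T$, and $|1-\varrho e^{\mathrm it}|^2/\varrho$ increases with $|\log\varrho|$. Hence, for any $R>0$ and $|\operatorname{Re}\xi|\le R$,
$$
|Y(\xi)|\le e^R\,|Y(-R+\mathrm i\operatorname{Im}\xi)|.
$$
Together with (15) and the bound on $\operatorname{Re}U'(-1)$, this shows that the functions $Ye^{-V}$ are locally uniformly bounded on $\mathbb C$. By Vitali's theorem, their convergence extends to compact subsets of $\mathbb C$. In particular, $Ae^{-V}\to1$ and $Xe^{-V}\to1-e^{\sigma_*\xi}$, which proves the lemma. $\square$
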